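# Tight Worst-Case Bounds for Piecewise Static Policies in Two-stage Robust Packing

Claude

*Autonomous unpublished manuscript*

**Abstract** We study two-stage adjustable robust linear programs with $m$ packing constraints, $n$ continuous recourse variables, and a nonnegative recourse matrix drawn from an arbitrary compact convex set. We ask how well the best piecewise static policy with $p$ pieces approximates the adjustable optimum, when the pieces may depend on all the data. For $n\ge m$ and $(mn)^2\le p\le \exp(m^{1/4})$, the worst-case ratio is $\Theta(m/(\ln m\,\ln p))$. When $n$ is unrestricted, it is $\Theta(1+m\ln\ln\ln p/\ln p)$ for all $m$ and all $p\ge16$. For $m\ge2$, $0<\epsilon\le 1/2$ and unrestricted $n$, a ratio of $1+\epsilon$ requires, and is achieved with, $(\ln m/\epsilon)^{\Theta(m)}$ pieces. The upper bounds come from two constructions, one that samples columns and one that averages solutions of single-constraint robust problems.

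**Keywords** Robust optimization · Finite adaptability · Piecewise static policies

## 1 Introduction

In many allocation problems, the resources that an activity consumes become known only after some commitments have been made. A standard model is the two-stage problem

$$
z_{\mathsf{AR}}=\sup_{x\ge0,\ Ax\le h}\ c^Tx+Q(x),\qquad Q(x)=\inf_{B\in\mathcal U}\ \sup_{y\ge0}\{d^Ty\mid Ax+By\le h\}. \tag{1.1}
$$

Here $c\ge0$, $d\in\mathbb R^n_+$, $h\in\mathbb R^m_+$, and $A$ is any real matrix with $m$ rows. The set $\mathcal U\subseteq\mathbb R_+^{m\times n}$ is compact, convex and, without loss of generality, down-monotone. We assume $0<z_{\mathsf{AR}}<\infty$.

A static policy uses the same $y$ in all scenarios. Bertsimas, Goyal and Lu [3] characterize its performance, and its worst-case loss is a factor $m$. Awasthi, Goyal and Lu [1] prove a polylogarithmic bound for column-wise and constraint-wise sets, and show that (1.1) is $\Omega(\log n)$-hard to approximate.

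A piecewise static policy covers $\mathcal U$ by compact, convex, down-monotone pieces $\mathcal U_1,\dots,\mathcal U_p$ and assigns one solution to each. The best such policy has value

$$
z_p=\sup\Big\{c^Tx+\min_k d^Ty_k\ \Big|\ \mathcal U=\bigcup_{k\le p}\mathcal U_k,\ \ Ax+By_k\le h\ \ \forall k,\ \forall B\in\mathcal U_k,\ \ x,y_k\ge0\Big\}, \tag{1.2}
$$

where the supremum is also over the pieces. This is the finite adaptability of Bertsimas and Caramanis [2].

For objective uncertainty, a number of solutions linear in the dimension is already optimal [9]. Less is known for constraint uncertainty. Kedad-Sidhoum, Medvedev and Meunier [11] give a continuity condition for convergence as $p\to\infty$. Rezaei, Wei and Han [17] prove the rate $O(p^{-\alpha/D})$ under $\alpha$-Hölder continuity, where $D$ is the dimension of the uncertainty. In (1.1), $D$ can be $mn$. The bounds of Kurtz [12] for integer recourse also depend on this dimension.

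Our starting point is the work of El Housni and Goyal [6] on the diagonal set

$$
\mathcal U_{\rm diag}=\Big\{\mathsf{diag}(\xi)\ \Big|\ \xi\ge0,\ \sum_{i=1}^m\xi_i\le1\Big\}. \tag{1.3}
$$

They bound the performance of a cover by a measure of non-convexity of its pieces, which does not involve $d$ or $h$. They show that this measure exceeds $m^{1-\epsilon}$ for every cover of (1.3) with polynomially many pieces, while $m!$ pieces bring it down to $O(\log m)$. They leave open how to design good policies with a prescribed number of pieces. In particular, their results do not say what $p$ pieces can guarantee for a general set, or whether the diagonal set is the hardest one.

### 1.1 Our contributions

Let $R(m,n,p)$ be the supremum of $z_{\mathsf{AR}}/z_p$ over all instances with $m$ constraints and $n$ recourse variables, and let $R(m,p)=\sup_nR(m,n,p)$. We prove the following bounds. All implied constants are absolute.

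**Polynomially many pieces (Theorem 1).** If $n\ge m$ and $(mn)^2\le p\le\exp(m^{1/4})$, then

$$R(m,n,p)=\Theta\Big(\frac{m}{\ln m\,\ln p}\Big).$$

In this range the diagonal set is a worst case up to a constant. For $n$ and $p$ polynomial in $m$, with $n\ge m$ and $p\ge(mn)^2$, the ratio is $\Theta(m/\ln^2m)$.

**Any number of variables (Theorem 2).** For all $m\ge1$ and $p\ge16$,

$$R(m,p)=\Theta\Big(1+\frac{m\ln\ln\ln p}{\ln p}\Big).$$

The triple logarithm appears in both the upper and the lower bound. So for every constant $C$, the worst-case ratio with $C^m$ pieces is unbounded. The lower-bound instance has $\exp(O(m\ln\ln m))$ variables.

**Near-optimal policies (Theorem 3).** For $m\ge2$ and $0<\epsilon\le1/2$, the least $p$ with $R(m,p)\le1+\epsilon$ is $(\ln m/\epsilon)^{\Theta(m)}$. The upper bound holds regardless of $n$, the dimension and shape of $\mathcal U$, and the magnitude of the data.

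We use several known ideas. Aggregating the constraints by a price vector underlies the analysis in [3] and resembles Blackwell's half-space condition [4]. Our fixed-point map is the usual price adjustment from equilibrium theory [7, 15]. The geometric noise, and its representation through two extreme distributions, are familiar from differential privacy [8, 10]. The sampling arguments follow the pattern of [13, 14].

**Outline.** Section 2 reduces the problem to a normalized form, and Section 3 gives two structural results. Section 4 proves Theorem 1. Section 5 proves Theorems 2 and 3 and discusses computation.

## 2 Preliminaries

We write $\mathbf 1$ for the all-ones vector, $\mathbf e_i$ for a unit vector, and $\Delta_n$ for the probability simplex in $\mathbb R^n$. A point of $\Delta_n$ is also viewed as a distribution on columns.

**Definition 1** A compact convex set $\mathcal V\subseteq\mathbb R^{m\times n}_+$ is *normalized* if each $B\in\mathcal V$ admits $y\in\Delta_n$ with $By\le\mathbf 1$. A list $y_1,\dots,y_p\in\Delta_n$ has *load at most $\lambda$* on $\mathcal V$ if each $B\in\mathcal V$ admits $k$ with $By_k\le\lambda\mathbf 1$.

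**Lemma 1** *Let $\lambda\ge1$. Suppose every normalized set with $m$ rows and at most $n$ columns has a list of at most $p$ vectors with load at most $\lambda$. Then $R(m,n,p)\le\lambda$.*

*Proof* Delete the columns with $d_j=0$. Fix a feasible $x$ and let $r=h-Ax\ge0$. If $Q(x)=0$, the solution $y=0$ attains $c^Tx+Q(x)$. Otherwise fix $0<z<Q(x)$.

For $\eta>0$, the matrices with entries $zB_{ij}/(d_j(r_i+\eta))$, $B\in\mathcal U$, form a normalized set. Rescaling its list gives $p$ points $y^\eta_k$ of the compact set $\{y\ge0\mid d^Ty=z/\lambda\}$ such that each $B\in\mathcal U$ satisfies $By_k^\eta\le r+\eta\mathbf 1$ for some $k$.

Let $\eta\to0$ along a sequence on which each $y_k^\eta$ converges, say to $y_k$. For every $B$, some index $k$ works infinitely often, so $By_k\le r$. The sets $\mathcal U_k=\{B\in\mathcal U\mid By_k\le r\}$ are therefore compact, convex and down-monotone, and they cover $\mathcal U$. Hence $z_p\ge c^Tx+z/\lambda\ge(c^Tx+z)/\lambda$. Take the supremum over $z$ and $x$. □

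**Lemma 2** *Let $\mathcal V$ be normalized and $\mu\in\mathbb R^m_+$. Then $\min_j(B^T\mu)_j\le\mathbf 1^T\mu$ for every $B\in\mathcal V$. Moreover, some $y\in\Delta_n$ satisfies $\mu^TBy\le\mathbf 1^T\mu$ for all $B\in\mathcal V$.*

*Proof* The first claim follows by multiplying $By\le\mathbf 1$ by $\mu^T$. The second follows from the first and the minimax theorem on $\Delta_n\times\mathcal V$. □

Taking $\mu=\mathbf 1$ recovers the static bound $R(m,1)\le m$.

We use two standard inequalities. First, if $Z$ is a sum of independent $[0,1]$-valued variables with $\mathbb EZ=\zeta$, then

$$
\mathbb P(Z\le\zeta/2)\le e^{-\zeta/8},\qquad \mathbb P(Z\ge t)\le(e\zeta/t)^t\quad(t>\zeta). \tag{2.1}
$$

The second is the hypercontractive inequality ([5]; see [16, Chapters 9 and 10]). Let $F$ be a multilinear polynomial and let $\omega$ be uniform on $\{-1,1\}^m$. If $1<a\le b$ and $0\le\tau\le\sqrt{(a-1)/(b-1)}$, then

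$$
\big(\mathbb E|F(\tau\omega)|^b\big)^{1/b}\le\big(\mathbb E|F(\omega)|^a\big)^{1/a}. \tag{2.2}
$$

## 3 Structural results on piecewise static policies

### 3.1 Averaging over noisy prices

Lemma 2 gives, for each price vector $\mu$, a static solution that satisfies one weighted average of the constraints. We show that a small, fixed family of averages of such solutions nearly satisfies all the constraints.

Fix $m\ge1$ and $0<\epsilon\le1$, and set

$$
\delta=\frac{\epsilon}{12},\quad W=\frac m\delta,\quad L=\ln W,\quad \tau=\frac\delta L,\quad k_0=\Big\lceil\frac{8L^2}{\delta}\Big\rceil,\quad N=\Big\lceil\frac{k_0L}{\delta}\Big\rceil .
$$

Let $\mathcal G=\{0,\dots,N\}^m$. Since $N=O(\epsilon^{-2}\ln^3(2m/\epsilon))$, we have

$$
\ln|\mathcal G|=O\big(m\ln(\ln(3m)/\epsilon)\big). \tag{3.1}
$$

Put $\pi(t)=W^{t/N}$. To each $v\in\mathcal G$ attach the price vector $\mu^v_i=m\,\pi(v_i)/\sum_j\pi(v_j)$, whose entries sum to $m$.

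Let $\chi$ be an integer random variable with $\mathbb P(\chi=k)$ proportional to $(1+\tau)^{-|k|}$. For $u\in\{0,\dots,N\}$, let $P_u$ be the law of $u+\chi$ projected onto $[0,N]$. For $u\in\mathcal G$, let $D_u=P_{u_1}\otimes\dots\otimes P_{u_m}$.

**Lemma 3 (Price lemma)** *Let $\ell:\mathcal G\to\mathbb R^m_+$ be any function with $(\mu^v)^T\ell(v)\le m$ for all $v$. Then some $u\in\mathcal G$ satisfies*

$$\mathbb E_{v\sim D_u}\,\ell(v)\le(1+\epsilon)\mathbf 1 .$$

*Proof* The hypothesis reads $\sum_i\pi(v_i)\ell_i(v)\le\sum_i\pi(v_i)$. Since $1\le\pi(v_i)\le W$, it gives $\ell_i(v)\le mW\le W^2$.

For $\theta\in[0,N]^m$, write $\theta_i=u_i+\alpha_i$ with $u_i=\min(\lfloor\theta_i\rfloor,N-1)$. Define

$$
P^\theta_i=(1-\alpha_i)P_{u_i}+\alpha_iP_{u_i+1},\qquad g(\theta)=\mathbb E\,\ell(X),\quad X\sim P_1^\theta\otimes\dots\otimes P_m^\theta .
$$

The map $g$ is continuous, and at a grid point it is the expectation in the statement. We first find a good real point $\theta$ and then round it.

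*Step 1: a real point.* We can generate $X_i$ by rounding $\theta_i$ at random, adding a copy $\chi_i$ of $\chi$, and projecting. Since $\mathbb P(|\chi|\ge k)\le2(1+\tau)^{-k}\le2e^{-\tau k/2}$, the probability that some $|\chi_i|\ge k_0$ is at most $2mW^{-4}\le\delta W^{-2}$.

Outside this event, $|X_i-\theta_i|\le k_0$ for all $i$, so $e^{-\delta}\le\pi(X_i)/\pi(\theta_i)\le e^{\delta}$. With $S=\sum_i\pi(\theta_i)$, we then have

$$\sum_i\pi(\theta_i)\ell_i(X)\le e^\delta\sum_i\pi(X_i)\ell_i(X)\le e^\delta\sum_i\pi(X_i)\le e^{2\delta}S .$$

On the exceptional event, the left side is at most $W^2S$. Therefore, for every $\theta$,

$$
\sum_i\pi(\theta_i)g_i(\theta)\le(e^{2\delta}+\delta)S\le e^{3\delta}S. \tag{3.2}
$$

By Brouwer's theorem, the map that sends $\theta$ to the projection of $\theta+g(\theta)-e^{5\delta}\mathbf 1$ onto $[0,N]^m$ has a fixed point. Fix such a $\theta$. Then $g_i(\theta)\le e^{5\delta}$ whenever $\theta_i<N$, and $g_i(\theta)\ge e^{5\delta}$ whenever $\theta_i>0$.

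Suppose some coordinate equals $N$. Then $S\ge W$, so the coordinates equal to $0$ contribute at most $m\le\delta S$ to $S$. The left side of (3.2) is then at least $e^{5\delta}(1-\delta)S>e^{3\delta}S$, a contradiction. Hence

$$g(\theta)\le e^{5\delta}\mathbf 1. \tag{3.3}$$

*Step 2: rounding.* The laws $P_{u_j}$ and $P_{u_j+1}$ agree pointwise within a factor $1+\tau$. So the signed measure $\Xi_j=(P_{u_j+1}-P_{u_j})/\tau$ has total mass zero and satisfies $|\Xi_j|\le P^\theta_j$ pointwise. Thus $P_j^\theta+s_j\Xi_j$ is a probability distribution for every $s_j\in[-1,1]$.

For $s\in[-1,1]^m$, let $F_i(s)$ be the expectation of $\ell_i$ under $\bigotimes_j(P_j^\theta+s_j\Xi_j)$. The function $F_i$ is multilinear and takes values in $[0,W^2]$. Also $F_i(0)=g_i(\theta)$, and for $J\in\{0,1\}^m$,

$$g_i(u+J)=F_i\big(\tau(J-\alpha)\big).$$

Let the $J_j$ be independent Bernoulli variables with means $\alpha_j$. Given $J$, let the $\omega_j\in\{-1,1\}$ be independent with means $J_j-\alpha_j$. Unconditionally, $\omega$ is uniform on $\{-1,1\}^m$. By multilinearity, $g_i(u+J)=\mathbb E[F_i(\tau\omega)\mid J]$ and $\mathbb EF_i(\omega)=F_i(0)$.

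Take $a=1+\tau$ and $b=1/\tau$, which satisfy the conditions of (2.2). Jensen's inequality, (2.2) and (3.3) give

$$
\big(\mathbb E\,g_i(u+J)^b\big)^{1/b}\le\big(\mathbb E\,F_i(\omega)^{1+\tau}\big)^{1/a}\le\big(W^{2\tau}e^{5\delta}\big)^{1/a}\le e^{7\delta}.
$$

Summing the $b$-th powers over $i$, we find an outcome $J$ with

$$\max_ig_i(u+J)\le m^{\tau}e^{7\delta}\le e^{8\delta}\le1+\epsilon. \qquad\square$$

**Corollary 1** *Every normalized set with $m$ rows has a list of $|\mathcal G|$ vectors with load at most $1+\epsilon$.*

*Proof* Let $y^v$ be given by Lemma 2 for $\mu^v$. Use the list $\bar y^u=\mathbb E_{v\sim D_u}y^v$, $u\in\mathcal G$. For a scenario $B$, apply Lemma 3 to $\ell(v)=By^v$. □

### 3.2 A solution with small truncated loads

When $n$ is moderate, a single solution can control the total consumption and, in every row, the contribution of the entries that are not too large.

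**Lemma 4** *Let $\mathcal V$ be normalized, let $M\ge1$, and let $s=\lceil\sqrt{M\ln(2n)}\rceil$. There is $y\in\Delta_n$ such that for all $B\in\mathcal V$ and $i\in[m]$,*

$$
\mathbf 1^TBy\le8m,\qquad \sum_jy_j\min(B_{ij},M)\le16s. \tag{3.4}
$$

*Proof* Let $\mathcal C\subseteq\mathbb R^n$ be the convex hull of the vectors with coordinates

$$a_j=\frac1m\sum_{i'=1}^mB^0_{i'j}+\frac1{2s}\min(B_{ij},M),\qquad(B^0,B,i)\in\mathcal V\times\mathcal V\times[m].$$

The set $\mathcal C$ is compact, and both terms are nonnegative. By the minimax theorem, it suffices to show that $\min_ja_j\le8$ for every $a\in\mathcal C$.

Suppose that all coordinates of some $a\in\mathcal C$ exceed $8$. Write $a$ as an expectation over a finitely supported random triple $(B^0,B,i)$, and let $\bar B=\mathbb EB^0\in\mathcal V$. Let $\mathcal J$ be the set of columns of $\bar B$ with sum at most $4m$. For $j\in\mathcal J$ we have $\mathbb E\min(B_{ij},M)>8s$.

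Draw $s$ independent copies $(B^r,i_r)$ of $(B,i)$. By (2.1), for each $j\in\mathcal J$,

$$\mathbb P\Big(\sum_r\min(B^r_{i_rj},M)\le4s^2\Big)\le e^{-s^2/M}\le\frac1{2n}.$$

Fix an outcome in which none of these events occurs, and set

$$B^*=\frac12\bar B+\frac1{2s}\sum_rB^r\in\mathcal V,\qquad \mu=\frac1{2m}\mathbf 1+\frac1{2s}\sum_r\mathbf e_{i_r}\in\Delta_m .$$

For every column $j$,

$$(B^{*T}\mu)_j\ge\frac1{4m}\sum_{i}\bar B_{ij}+\frac1{4s^2}\sum_rB^r_{i_rj}>1,$$

using the first term if $j\notin\mathcal J$ and the second otherwise. This contradicts Lemma 2. □

## 4 Tight bound for polynomial pieces

**Theorem 1** *If $n\ge m\ge2$ and $(mn)^2\le p\le\exp(m^{1/4})$, then*

$$R(m,n,p)=\Theta\Big(\frac m{\ln m\,\ln p}\Big).$$

*The upper bound also holds for $n<m$.*

*Proof* Since $1\le R(m,n,p)\le m$ and $p\le\exp(m^{1/4})$, we may assume that $m$ exceeds any given constant.

*Upper bound.* Let $\mathcal V$ be normalized, and set

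$$\Lambda=\lfloor\tfrac18\log_2m\rfloor\ge16,\qquad \kappa=\lfloor\tfrac1{200}\ln p\rfloor\ge1,\qquad M=m2^\Lambda\le m^{9/8}.$$

Take $y$ and $s$ from Lemma 4. Since $\ln(2n)\le m^{1/4}$, we have $s\le2m^{11/16}$.

For $\nu\in[\Lambda]$, let $\theta_\nu=m2^\nu$ and $b_\nu=2^\nu\Lambda\kappa$. A *sample of type $\nu$* is the empirical distribution $\hat y\in\Delta_n$ of $b_\nu$ columns drawn independently from $y$. Our list consists of $\lfloor p/\Lambda\rfloor$ independent samples of each type.

Fix $B\in\mathcal V$ and let $\tilde B_{ij}=\min(\lfloor B_{ij}\rfloor,M+1)$. At most $(M+2)^{mn}\le m^{2mn}$ different matrices $\tilde B$ arise, and each satisfies (3.4). Let $\sigma_j$ be the sum of column $j$ of $\tilde B$.

The thresholds $\theta_\nu$ that are smaller than $\sigma_j$ add up to at most $2\sigma_j$. Hence $\sum_\nu\theta_\nu\,\mathbb P_{j\sim y}(\sigma_j>\theta_\nu)\le16m$, and some $\nu$ satisfies

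$$\mathbb P_{j\sim y}(\sigma_j>\theta_\nu)\le\frac{16}{\Lambda2^\nu}\le\frac12 .$$

Consider a sample $j_1,\dots,j_{b_\nu}$ of this type. Since $1-x\ge e^{-2x}$ on $[0,1/2]$, all its columns satisfy $\sigma_j\le\theta_\nu$ with probability at least $e^{-32\kappa}\ge p^{-0.16}$.

Condition on this event. The columns remain independent, their law is at most $2y$ pointwise, and their entries are at most $\theta_\nu\le M$. So $Z_i=\sum_r\tilde B_{ij_r}/\theta_\nu$ is a sum of independent $[0,1]$-valued variables. By (3.4),

$$\mathbb EZ_i\le\frac{32s\,b_\nu}{\theta_\nu}=\frac{32s\Lambda\kappa}{m}\le64\Lambda m^{-1/16}\le m^{-1/20}.$$

By (2.1), $\mathbb P(Z_i\ge40)\le m^{-2}$. With conditional probability at least $1/2$, we therefore have $Z_i\le40$ for all $i$.

Call a sample of type $\nu$ *successful* for $\tilde B$ if all its columns have $\sigma_j\le\theta_\nu$ and all $Z_i\le40$. This property depends on $B$ only through $\tilde B$. On the sampled columns the cap $M+1$ is inactive, so $B_{ij}\le\tilde B_{ij}+1$ there. A successful sample thus satisfies

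$$B\hat y\le\Big(\frac{40\,\theta_\nu}{b_\nu}+1\Big)\mathbf 1=\Big(\frac{40m}{\Lambda\kappa}+1\Big)\mathbf 1 .$$

The probability that some $\tilde B$ has no successful sample in the list is at most

$$m^{2mn}\exp\Big(-\frac{\lfloor p/\Lambda\rfloor}{2p^{0.16}}\Big)\le\exp\Big(2mn\ln m-\frac{(mn)^{1.68}}{4\Lambda}\Big)\le\frac12 .$$

Hence a list with load $O(m/(\ln m\ln p))$ exists. The argument also applies to sets with fewer than $n$ columns, so Lemma 1 gives the upper bound.

*Lower bound.* Use the set (1.3) with $A=0$, $c=0$ and $d=h=\mathbf 1$. If $n>m$, add columns of zero profit. By Cauchy–Schwarz, $z_{\mathsf{AR}}=\min_\xi\sum_j1/\xi_j=m^2$.

Let $Y=8m\ln m$ and $\xi_j=\min(1,1/(YU_j))$, where the $U_j$ are independent and uniform on $(0,1)$. Then $\mathbb E\sum_j\xi_j=m(1+\ln Y)/Y\le1/2$. So $\mathsf{diag}(\xi)\in\mathcal U_{\rm diag}$ with probability at least $1/2$.

Fix $y\ge0$ with $\sum_{j\le m}y_j\ge z$. If $y_j>1$, then

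$$\mathbb P(\xi_jy_j\le1)=\max(0,1-y_j/Y)\le e^{-y_j/Y}.$$

The coordinates with $y_j\le1$ sum to at most $m$. Hence $y$ is feasible for $\mathsf{diag}(\xi)$ with probability at most $e^{-(z-m)/Y}$.

A policy with $p$ pieces and value $z$ must therefore satisfy $p\,e^{-(z-m)/Y}\ge1/2$. It follows that

$$\frac{z_{\mathsf{AR}}}{z_p}\ge\frac{m}{1+8\ln m\,\ln(2p)}. \qquad\square$$

## 5 Tight bounds for any number of variables

### 5.1 A hard instance

For $0<\epsilon\le1$, take the grid $\mathcal G$ of Section 3.1. The instance $\mathcal I_\epsilon$ has one column $B_v$ for each $v\in\mathcal G$. Its data are $A=0$, $c=0$, $d=\mathbf 1$, $h=\mathbf 1$, and

$$\mathcal U=\{B\ge0\mid(\mu^v)^TB_v\le m\ \ \forall v\in\mathcal G\}.$$

This set is a product of full-dimensional simplices. Lemma 3, applied to $\ell(v)=B_v$, gives

$$z_{\mathsf{AR}}\ge\frac1{1+\epsilon}. \tag{5.1}$$

On the other hand, a policy with $p$ pieces and value $z>0$ yields, after scaling, $p$ distributions on $\mathcal G$ that form a list with load at most $1/z$ on $\mathcal U$.

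Against such a list, the adversary will spread each column over its cheap rows in proportion to hidden weights. The next lemma shows that a fixed distribution of columns is very unlikely to balance the resulting loads. We write $w(T)=\sum_{i\in T}w_i$.

**Lemma 5** *The following holds for all sufficiently large $t$. Let $\beta=\lfloor\frac15\log_2t\rfloor$ and $t\beta^{-1/4}\le q\le t$. Let $D$ be any distribution on subsets $T\subseteq[t]$ with $|T|\ge t/2$. Draw $w_1,\dots,w_t$ independently and uniformly from $\{1,2,4,\dots,2^{\beta-1}\}$, and set*

$$f_i(w)=\mathbb E_{T\sim D}\Big[\frac{w_i\,1_{\{i\in T\}}}{w(T)}\Big].$$

*Then $\mathbb P\big(\max_if_i(w)\le1/q\big)\le\beta^{-q/25}$.*

The proof is in Appendix A.

### 5.2 The worst-case ratio

**Theorem 2 (Main result)** *For all $m\ge1$ and $p\ge16$,*

$$R(m,p)=\Theta\Big(1+\frac{m\ln\ln\ln p}{\ln p}\Big).$$

*Proof* We have $R(m,p)\le m$, and $R(m,p)$ is nonincreasing in $p$. It therefore suffices to prove the theorem for $p$ above an absolute constant. Write $\varphi=\ln\ln\ln p$.

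*Upper bound.* Let $s=\min(m,\lfloor\ln p/(4\varphi)\rfloor)$. Partition the rows of a normalized set into $s$ nonempty groups of size at most $\lceil m/s\rceil$, and replace each group by its average row. The result is a normalized set with $s$ rows.

Corollary 1 with $\epsilon=1$ gives a list with load at most $2$ for this set. Its length is at most $(C\ln^3(2s))^s$ for an absolute constant $C$. Since $s\le\ln p$ and $p$ is large, this length is at most $e^{4\varphi s}\le p$.

By nonnegativity, the same list has load at most $2\lceil m/s\rceil$ on the original set. Lemma 1 completes the upper bound.

*Lower bound.* Let $q=\lceil100\ln p/\varphi\rceil$. If $m<q$, the trivial bound $R(m,p)\ge1$ suffices. Otherwise, put

$$t=\min\big(m,\lceil\log_2p\rceil+2\big),\qquad\beta=\lfloor\tfrac15\log_2t\rfloor .$$

For large $p$ we have $\sqrt{\ln p}\le q\le t$. Consequently $\ln\beta\ge\varphi/2$ and $t/q\le\varphi\le\beta^{1/4}$, so Lemma 5 applies.

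Consider the instance $\mathcal I_1$ and any distributions $D^1,\dots,D^p$ on $\mathcal G$. We construct one scenario that overloads all of them.

We first choose a set $H$ of $t$ rows. Let $T(v)=\{i\in H\mid\mu_i^v\le16\}$, and call $v$ *good* if $|T(v)|\ge t/2$. For each $v$, fewer than $m/16$ rows have price above $16$. So if $t=m$, every $v$ is good.

If $t<m$, choose $H$ uniformly at random. A fixed $v$ fails to be good with probability at most $2^t16^{-t/2}=2^{-t}$. By Markov's inequality, $D^k$ gives the good columns mass below $1/2$ with probability at most $2^{1-t}$. Also $p\,2^{1-t}\le1/2$. In both cases, we can thus fix $H$ so that every $D^k$ gives the good columns mass at least $1/2$.

Next we choose weights on $H$. Apply Lemma 5 to the law of $T(v)$, where $v$ is drawn from $D^k$ conditioned on being good. Denote the resulting functions by $f^k_i$. Since $\beta^{-q/25}\le p^{-2}$, there is one vector $w$ with $\max_if_i^k(w)>1/q$ for all $k$.

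Now define

$$B_{iv}=\begin{cases}\dfrac m{16}\cdot\dfrac{w_i}{w(T(v))}&\text{if $v$ is good and } i\in T(v),\\[2mm] 0&\text{otherwise.}\end{cases}$$

Every row in $T(v)$ has price at most $16$, so $(\mu^v)^TB_v\le m$ and $B\in\mathcal U$. For each $k$,

$$\max_i\ \mathbb E_{v\sim D^k}B_{iv}\ge\frac m{32}\max_if_i^k(w)>\frac m{32q}.$$

Hence $z_p\le32q/m$. By (5.1), $z_{\mathsf{AR}}/z_p\ge m/(64q)=\Omega(m\varphi/\ln p)$. □

### 5.3 Near-optimal policies

**Theorem 3** *Let $m\ge2$ and $0<\epsilon\le1/2$. The least $p$ with $R(m,p)\le1+\epsilon$ satisfies*

$$\ln p=\Theta\big(m\ln(\ln m/\epsilon)\big).$$

*Proof* The upper bound follows from Corollary 1, Lemma 1 and (3.1).

For the lower bound, suppose $R(m,p)\le1+\epsilon$. Fix $0<\eta\le1$ and let $\lambda=(1+\epsilon)(1+2\eta)$. By (5.1), the instance $\mathcal I_\eta$ has a list $D^1,\dots,D^p$ with load at most $\lambda$. Let $\bar\mu^k=\mathbb E_{v\sim D^k}\mu^v$.

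For $\xi\in\Delta_m$, the matrix $B_{iv}=m\xi_i/\mu_i^v$ belongs to $\mathcal U$. By Jensen's inequality, $\mathbb E_{v\sim D^k}B_{iv}\ge m\xi_i/\bar\mu^k_i$. Therefore the $p$ sets

$$\{\xi\in\mathbb R^m\mid\mathbf 1^T\xi=1,\ \ \xi\le\lambda\bar\mu^k/m\}$$

cover $\Delta_m$. Each is a translate of $-(\lambda-1)\Delta_m$. Comparing volumes and letting $\eta\to0$ gives $p\ge\epsilon^{-(m-1)}$.

This shows $\ln p=\Omega(m\ln(1/\epsilon))$, which suffices for bounded $m$. For large $m$, it also gives $p\ge2^{m-1}$. Theorem 2 and $R(m,p)\le3/2$ then imply

$$\ln p=\Omega(m\ln\ln\ln p)=\Omega(m\ln\ln m).$$

Averaging the two lower bounds proves the claim. □

**Remark 1 (Computation)** Suppose that $\mathcal U$ is a polytope given by inequalities, and fix a first-stage decision $x$ with $r=h-Ax>0$.

The policy of Corollary 1 is obtained by solving, for each $v\in\mathcal G$, the robust linear program

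$$\max\Big\{d^Ty\ \Big|\ y\ge0,\ \ \sum_i\frac{\mu_i^v}{r_i}(By)_i\le m\ \ \forall B\in\mathcal U\Big\}.$$

By Lemma 2, each has value at least $Q(x)$. We average the solutions with respect to each $D_u$ and divide by $1+\epsilon$. The policy of Theorem 2 does the same after grouping the rows.

For Theorem 1, the system (3.4) becomes a linear program by duality once a target value $z$ is fixed for the normalization. It is feasible for every $z<Q(x)$, and the sampling step uses nothing beyond (3.4). Since $Q(x)$ is within a factor $m$ of the static second-stage value, $O(\log m)$ trial values of $z$ suffice.

If $A\ge0$ and $h>0$, the first stage can be handled at the cost of a further factor $2$. Indeed, $z_{\mathsf{AR}}\le\max\{c^Tx\mid Ax\le h,\ x\ge0\}+Q(0)$, so one takes the better of a pure first-stage solution and the policy built for $x=0$.

## 6 Conclusions

We have determined, up to constants, what $p$ static solutions can guarantee for two-stage robust packing in two regimes. When $n\ge m$ and $(mn)^2\le p\le\exp(m^{1/4})$, the gain over the static ratio $m$ is of order $\ln m\,\ln p$, and the diagonal set is a worst case. When $n$ is unrestricted, the gain is of order $\ln p/\ln\ln\ln p$ until the ratio becomes constant, which happens at $(\ln m)^{\Theta(m)}$ pieces.

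Two questions remain. We do not know the order of $R(m,n,p)$ for all intermediate values of $n$ and $p$. Our policies also match the worst-case ratio only, and need not be close to the best $p$-piece policy of a given instance.

## A Proof of Lemma 5

The denominators $w(T)$ couple all the weights. We replace them by estimates that depend on only a few weights, and then take a union bound over the possible estimates.

Let $S=\lceil\sqrt t\rceil$. A *sketch* consists of indices $i_1,\dots,i_S\in[t]$ and values $\gamma_1,\dots,\gamma_S\in\{1,2,\dots,2^{\beta-1}\}$, each a power of two. There are $(t\beta)^S$ sketches. A sketch defines

$$\hat w(T)=\max\Big(\frac t2,\ \frac tS\sum_{r=1}^S\gamma_r1_{\{i_r\in T\}}\Big),\qquad \nu_i=\mathbb E_{T\sim D}\Big[\frac{1_{\{i\in T\}}}{\hat w(T)}\Big].$$

*Claim.* If $\max_if_i(w)\le1/q$, then there is a sketch for which at least $q/12$ indices $i$ satisfy

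$$\frac1{4t}\le w_i\nu_i\le\frac3q. \tag{A.1}$$

To prove the claim, fix such a $w$. Draw the $i_r$ independently and uniformly, and set $\gamma_r=w_{i_r}$. All weights lie in $[1,t^{1/5}]$, so $w(T)\ge t/2$.

For fixed $T$, the second argument of the maximum has mean $w(T)$ and variance at most $t^{6/5}w(T)/S$. Call $T$ *accurate* if $|\hat w(T)-w(T)|\le w(T)/2$. Taking the maximum with $t/2\le w(T)$ does not increase the error. By Chebyshev's inequality, $T$ is therefore inaccurate with probability at most

$$\frac{4t^{6/5}}{S\,w(T)}\le\eta:=\frac{8t^{1/5}}{S}.$$

So for some sketch, the inaccurate sets have $D$-mass at most $\eta$. For this sketch and large $t$,

$$w_i\nu_i\le2f_i(w)+\eta\,\frac{2t^{1/5}}t\le\frac2q+\frac1t\le\frac3q\qquad\text{for all } i,$$

and

$$\sum_iw_i\nu_i=\mathbb E_{T\sim D}\frac{w(T)}{\hat w(T)}\ge\frac23(1-\eta)\ge\frac12 .$$

The terms smaller than $1/(4t)$ contribute at most $1/4$ to this sum. The other terms contribute at least $1/4$, and each is at most $3/q$. Hence there are at least $q/12$ of them, which proves the claim.

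Now fix a sketch in advance, so that $\nu$ is a deterministic vector, and draw $w$ at random. The events (A.1) are independent over $i$. Each is either impossible or confines $w_i$ to an interval whose endpoints have ratio $12t/q\le12\beta^{1/4}$. Each therefore has probability at most $(1+\log_2(12\beta^{1/4}))/\beta$.

Let $q'=\lceil q/12\rceil$. We have $\binom t{q'}\le(12e\beta^{1/4})^{q'}$. So for large $t$, the probability that at least $q'$ of these events occur is at most

$$\left(12e\beta^{1/4}\cdot\frac{1+\log_2(12\beta^{1/4})}{\beta}\right)^{q'}\le\beta^{-q'/2}\le\beta^{-q/24}.$$

Finally, $q\ge t\beta^{-1/4}$ implies $(t\beta)^S\le\beta^{q/600}$ for large $t$. The claim and a union bound over all sketches give

$$\mathbb P\big(\max_if_i(w)\le1/q\big)\le\beta^{q/600-q/24}=\beta^{-q/25}. \qquad\square$$
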